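# Subtractive Mixture Models without Expanders: A Short Proof of the Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Squaring a mixture with real weights yields a tractable model whose components can cancel one another. Loconte et al. (2024) showed that such a model can be exponentially smaller than every structured-decomposable monotonic probabilistic circuit for the same function. The proofs known to us embed unique disjointness in an expander graph. We give a proof of about one page that uses no expanders, no matrix ranks and no external results. It yields the lower bound $(3/2)^{d/9}$ for the square of an explicit cubic polynomial in $d$ Boolean variables.

## 1 Introduction

A mixture model builds a distribution as a weighted sum of simple components. Usually the weights are non-negative, both in shallow mixtures and in their deep generalization, *monotonic* probabilistic circuits (PCs). A *non-monotonic* mixture model (NMM) allows weights of either sign, and squaring it restores non-negativity.

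The main theorem of Loconte et al. (2024) measures what is gained. Some squared NMMs of polynomial size over variables $\mathbf X$ need size $2^{\Omega(|\mathbf X|)}$ as structured-decomposable monotonic PCs. The source of hardness is the unique disjointness function $(1-\sum_k a_kb_k)^2$ (de Wolf, 2003), which is hard for a circuit that separates each $a_k$ from its partner $b_k$.

The difficulty is that *the circuit chooses how to split the variables*, and it can keep partners together. Existing proofs prevent this by pairing the variables along the edges of an expander. Instead, we add a linear number of switches that let us *choose the pairing after the circuit has chosen its split*.

**Contributions.** **i)** We define a separating function by a single formula (Sec. 2). **ii)** We prove the separation for it from the definitions, using a walk down the circuit, the pigeonhole principle and a short induction (Sec. 3.1, App. B.1). **iii)** As a supplement, we show that the same two lemmas also recover the known extension to unstructured circuits (Sec. 3.2, App. B.2).

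## 2 Subtractive Mixtures with Switches

A *shallow squared NMM* with $K$ components computes $\big(\sum_{k=1}^K w_kc_k(\mathbf X)\big)^2$, where $w_k\in\mathbb R$. Here all variables are Boolean and each $c_k$ is a product of univariate functions. Expanding the square therefore gives a structured-decomposable circuit of size $\mathcal O(K^2|\mathbf X|)$. App. A recalls the circuit terminology.

**Definition 1** (Switched unique disjointness). For $n\ge2$, let $\mathbf X$ consist of the *data variables* $\mathbf V=\{V_0,\dots,V_{n-1}\}$ and the *switches* $S_0,\dots,S_{n-1}$. With indices added modulo $n$, define

$$F_n(\mathbf X)=\Big(1-\sum_{0\le i<j<n}S_{i+j}\,V_iV_j\Big)^2.\tag{1}$$

**One switch selects one matching.** If only $S_t$ is on, then $V_i$ interacts only with $V_{t-i}$. For example, $n=5$ and $t=0$ give $(1-V_1V_4-V_2V_3)^2$. Every pair of data variables belongs to one of these $n$ matchings. A split that separates quadratically many pairs must thus separate linearly many pairs of a single matching.

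## 3 Expressiveness of Squared NMMs and Relationship to Other Proofs

**Proofs via expanders.** Loconte et al. (2024) use $(1-\sum_{uv\in E}X_uX_v)^2$, where $E$ is the edge set of an expander. Their proof imports three results:

- a decomposition of circuits into balanced products (Martens & Medabalimi, 2014);
- a lower bound on the non-negative rank of unique disjointness (Fiorini et al., 2015; Kaibel & Weltge, 2015);
- the existence of bounded-degree expanders.

It connects them through communication matrices and the greedy extraction of a matching. Cavalar et al. (2025) prove a lower bound for the same function against general monotone arithmetic circuits. They use spectral expanders, a tailored hard distribution and the Kaibel–Weltge bound. Gonçalves & Zuidberg Dos Mártires (2026) transfer that result to decomposable PCs.

In our proof, one application of the pigeonhole principle replaces both the expander and the extraction of a matching. We track only whether a circuit is zero or positive, so we need neither an algebraic decomposition nor ranks.

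**Ideas we build on.** Selecting a cyclic shift with extra variables goes back to Fortune et al. (1978). Pipatsrisawat & Darwiche (2010) and Gonçalves & Zuidberg Dos Mártires (2026) use it for other lower bounds on structured circuits. The sum in Eq. (1) is a cyclic variant of the Hankel form that Ajtai (2005) used modulo 2. Lem. B.1 is a direct form of the standard rectangle-cover argument (Bova et al., 2016). Lem. B.2 is the induction of Kaibel & Weltge (2015), which we state for sign vectors and close by inclusion–exclusion; Fawzi & Parrilo (2013) give a similar rephrasing. Our contribution is the choice of function and the short proof obtained by combining these ideas.

### 3.1 Exponential Separation from Structured Monotonic PCs

**Theorem 1** (Expressive efficiency of squared NMMs). For every $n\ge 2$, the function $F_n$ over $|\mathbf X|=2n$ Boolean variables is a shallow squared NMM with $1+\binom n2$ components. Every structured-decomposable monotonic PC computing $F_n$, or any function with the same support, has size at least $(3/2)^{|\mathbf X|/9}$.

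The complete proof is in App. B.1. Taking $\mathcal F=\{F_n\}_{n\ge2}$ gives Theorem 1 of Loconte et al. (2024), including its exponent linear in $|\mathbf X|$.

### 3.2 Beyond Structured Decomposability

The expander-based function has two properties that the original theorem does not ask for. It has only linearly many components, and it is now known to be hard for unstructured circuits. Both can also be obtained without expanders, by replacing the switches with random parities.

**Proposition 1** (Unstructured circuits). Let $n\ge12$ and $m=\lfloor n/12\rfloor$. There is a shallow squared NMM over $n$ Boolean variables, with at most $3m+1$ components, such that every smooth and decomposable monotonic PC with the same support has size at least $2^{-10}(3/2)^m$.

We prove this in App. B.2; Thm. 1 does not depend on it. Arenas et al. (2026) use composition with a linear map in a general lifting theorem, and the rank property we need is of the kind used by Ďuriš et al. (2004).

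## 4 Discussion & Conclusion

The separation comes down to one count. A monotonic circuit for $F_n$ must be positive on $3^m$ particular assignments, where $m\ge 2n/9$. Each unit at the circuit's split can account for at most $2^m$ of them without making the circuit positive at a zero of $F_n$. A squared NMM produces these zeros by cancellation. We have not tried to optimize the constants.

## A Circuits

**Definition A.1** (Circuit). A *circuit* $c$ over $\mathbf X$ is a directed acyclic graph of units, one of which is the output. An *input unit* computes a function of one variable. A *sum unit* computes a weighted sum of its inputs, and a *product unit* multiplies its inputs; both may have any number of inputs. The *scope* of a unit is the set of variables occurring at or below it, and the output has scope $\mathbf X$. The *size* $|c|$ is the number of edges, and the *support* is $\{\mathbf x: c(\mathbf x)\ne0\}$.

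Univariate input units are the usual convention for this theorem (Martens & Medabalimi, 2014; Loconte et al., 2025). Some restriction is necessary, since one unrestricted input unit could compute any function. The proof of Thm. 1 only needs each input unit to involve at most $2n/3$ data variables.

**Definition A.2** (Structural properties). A circuit is

- *monotonic* if all weights and input functions are non-negative;
- *smooth* if the inputs of each sum unit have equal scopes;
- *decomposable* if the inputs of each product unit have pairwise disjoint scopes;
- *structured-decomposable* if it is smooth and decomposable, and the way a product unit splits its scope among its inputs depends only on that scope.

## B Proofs

### B.1 Exponential Separation

We prove two lemmas and then the theorem. Fix $\mathbf V\subseteq\mathbf X$ with $|\mathbf V|=n\ge2$. A partition $(\mathbf Y,\mathbf Z)$ of $\mathbf X$ is *balanced* if $n/3\le|\mathbf Y\cap\mathbf V|\le2n/3$. We write $(\mathbf x_{\mathbf Y},\mathbf x'_{\mathbf Z})$ for the *hybrid* assignment that follows $\mathbf x$ on $\mathbf Y$ and $\mathbf x'$ on $\mathbf Z$.

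**Lemma B.1** (Hybrids). Let $c$ be smooth, decomposable and monotonic. Its support can be divided into at most $|c|$ classes, each with a balanced partition $(\mathbf Y,\mathbf Z)$ such that $c(\mathbf x_{\mathbf Y},\mathbf x'_{\mathbf Z})>0$ for all $\mathbf x,\mathbf x'$ in the class. If $c$ is structured-decomposable, one partition serves all classes.

*Proof.* Call a unit *heavy* if its scope has more than $2n/3$ variables of $\mathbf V$. The output is heavy and input units are not. For each $\mathbf x$ in the support, walk down from the output through heavy units that are positive on $\mathbf x$. At a sum unit, move to an input that contributes a positive term. At a product unit, move to its heavy input if it has one; there cannot be two. The walk stops at a heavy product unit $u$ with no heavy input. Classify $\mathbf x$ by $u$.

Form $\mathbf Y$ by collecting the scopes of the inputs of $u$, those with the most variables of $\mathbf V$ first, until $|\mathbf Y\cap\mathbf V|\ge n/3$. Break ties by a fixed order on scopes. Either one scope suffices or each adds fewer than $n/3$ such variables, so the partition is balanced.

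Suppose $\mathbf x$ and $\mathbf x'$ both stop at $u$. On their hybrid, each input of $u$ sees only $\mathbf x$ or only $\mathbf x'$, so $u$ is positive. Now climb back along the walk of $\mathbf x'$. Each sum unit receives a positive term. Each product unit keeps its other factors, because the hybrid agrees with $\mathbf x'$ outside the scope of $u$. Hence the output is positive.

If $c$ is structured-decomposable, each scope determines its own split. All walks then pass through the same scopes and produce the same $\mathbf Y$. ∎

Two sign vectors $\sigma,\tau\in\{-,0,+\}^m$ *clash* at coordinate $k$ if $\{\sigma_k,\tau_k\}=\{-,+\}$.

**Lemma B.2** (Sign vectors, after Kaibel & Weltge, 2015). If no two vectors of $R\subseteq\{-,0,+\}^m$ clash at exactly one coordinate, then $|R|\le2^m$.

*Proof.* We use induction, the case $m=0$ being trivial. Let $R_s=\{\rho:(\rho,s)\in R\}$. The sets $P=R_0\cup R_+$ and $Q=R_0\cup R_-$ inherit the hypothesis, since within either one the deleted coordinate had no clash. Moreover, $R_+$ and $R_-$ are disjoint, since $(\rho,+)$ and $(\rho,-)$ clash exactly once. Thus

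$$|R|=|R_0|+|R_+\cup R_-|\le|P\cap Q|+|P\cup Q|=|P|+|Q|\le2^m.\qquad∎$$

*Proof of Thm. 1.*

**The squared NMM.** Eq. (1) has the required form. Its components are the constant $1$ and the $\binom n2$ monomials $S_{i+j}V_iV_j$, with a factor $1$ for each absent variable.

**The lower bound.** Let $c$ be a structured-decomposable monotonic PC with the support of $F_n$. Take the classes and the partition $(\mathbf Y,\mathbf Z)$ from Lem. B.1. At least $2n^2/9$ pairs $(i,j)$ have $V_i\in\mathbf Y$ and $V_j\in\mathbf Z$. By the pigeonhole principle, some $m\ge2n/9$ of them, say $(i_1,j_1),\dots,(i_m,j_m)$, have the same sum $t$ modulo $n$. These pairs are disjoint, because either index determines the other.

For $\sigma\in\{-,0,+\}^m$, define $\mathbf x^\sigma$ as follows. Set $S_t=1$, set $V_{i_k}=1$ when $\sigma_k=+$, set $V_{j_k}=1$ when $\sigma_k=-$, and set everything else to $0$. By Eq. (1),

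$$F_n(\mathbf x^\sigma_{\mathbf Y},\mathbf x^\tau_{\mathbf Z})=\big(1-|\{k:\sigma_k=+,\ \tau_k=-\}|\big)^2.\tag{2}$$

Taking $\tau=\sigma$ shows that all $3^m$ assignments $\mathbf x^\sigma$ lie in the support. If $\sigma$ and $\tau$ clash exactly once, then Eq. (2) is zero, after swapping them if necessary. In that case $\mathbf x^\sigma$ and $\mathbf x^\tau$ lie in different classes. By Lem. B.2, each class therefore contains at most $2^m$ of the $\mathbf x^\sigma$, and so

$$|c|\ge(3/2)^m\ge(3/2)^{2n/9}=(3/2)^{|\mathbf X|/9}.\qquad∎$$

### B.2 Unstructured Circuits

*Proof of Prop. 1.*

**The squared NMM.** There is a matrix $H\in\mathbb F_2^{2m\times n}$ in which every set of at least $n/3$ columns has rank at least $2m-5$. Indeed, a set of smaller rank is annihilated by six linearly independent row vectors. For a fixed set, six fixed independent vectors and a uniformly random $H$, this has probability at most $2^{-6n/3}=2^{-2n}$. There are fewer than $2^n2^{12m}\le2^{2n}$ such choices, so some $H$ avoids them all.

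View $g\in\mathbb F_2^{2m}$ as $m$ blocks of two bits, and let $w(g)$ count the blocks equal to $11$. Define $F(\mathbf x)=(1-w(H\mathbf x))^2$. The indicator that a block $(a,b)$ equals $11$ is

$$\tfrac14\big(1-(-1)^a-(-1)^b+(-1)^{a+b}\big).$$

Since $a$ and $b$ are parities of $\mathbf x$, each of these signs is a product of univariate functions. Hence $F$ is a shallow squared NMM with at most $3m+1$ components.

**A consequence of Lem. B.2.** Suppose $U\subseteq\mathbb F_2^{2m}$ satisfies $w(u+u')\ne1$ for all $u,u'\in U$. Identify $T=\{01,00,10\}^m$ with $\{-,0,+\}^m$, so that $w(\sigma+\tau)$ counts clashes. Lem. B.2 gives $|(U+g)\cap T|\le2^m$ for each of the $4^m$ vectors $g$. Summing over $g$ yields $3^m|U|\le8^m$.

**The lower bound.** Let $c$ be smooth, decomposable and monotonic, with the support of $F$. This support contains $\ker H$, which has at least $2^{n-2m}$ elements. Apply Lem. B.1 with $\mathbf V=\mathbf X$, and fix a class with partition $(\mathbf Y,\mathbf Z)$. Let $H_{\mathbf Y}$ and $H_{\mathbf Z}$ be the corresponding column submatrices.

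For $\mathbf x\in\ker H$ in this class, put $\varphi(\mathbf x)=H_{\mathbf Y}\mathbf x_{\mathbf Y}=H_{\mathbf Z}\mathbf x_{\mathbf Z}$. The hybrid of two such assignments lies in the support, and $H$ maps it to $\varphi(\mathbf x)+\varphi(\mathbf x')$. By the previous paragraph, $\varphi$ takes at most $(8/3)^m$ values. By the rank property, it takes each value at most $2^{|\mathbf Y|-2m+5}\,2^{|\mathbf Z|-2m+5}=2^{n-4m+10}$ times. Therefore

$$|c|\ge\frac{2^{n-2m}}{(8/3)^m\,2^{n-4m+10}}=2^{-10}(3/2)^m.\qquad∎$$
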